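# Broadcast at Full Rate after Almost Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Broadcasting $k$ messages in a network of edge connectivity $\lambda$ takes at least $k/\lambda$ rounds when an edge carries one message per round in each direction. Known CONGEST algorithms approximate the optimal time within a factor that is polylogarithmic, or proportional to the mixing time $\tau_{mix}$. We ask whether the mixing time can instead be paid once, after which the network runs at its full rate.

We show that it can. On every connected simple graph, a randomized algorithm that uses network coding and does not know the topology finishes in $k/\lambda+O(\tau_{mix}\log^3 n)$ rounds with high probability. On expanders, this is optimal up to an *additive* polylogarithmic term.

We also bound the additive term when the topology is known. In a simple graph with relaxation time $\tau$ and minimum degree $\delta$, it is $O(\sqrt\tau\log n+\tau\lambda/\delta^2)$. This is tight up to the logarithm when $\tau\ge\delta^2/\lambda$ and $\lambda$ is at least a suitable multiple of $\log\tau$.

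## 1 Introduction

A minimum cut limits the rate at which a source can inform a network, and by Edmonds' branching theorem [5] this rate is attainable in the long run. The theorem says little about how soon. Its trees may be very deep, and nodes that do not know the topology have to find them first.

Paramonov and Wattenhofer [22] connected this problem to random walks. Their algorithm is within a factor $O(\tau_{mix}\log^3 n)$ of optimal. They also give a graph of constant diameter on which the rate of the minimum cut is out of reach for a long time. So the diameter does not tell when full rate becomes available, which suggests the following question.

> Does every network reach the exact rate of its minimum cut after about its mixing time, even if the nodes do not know the topology?

We answer yes, for simple graphs and with coding allowed. The difficulty is that full rate leaves no slack. On a minimum cut, no fixed fraction of the bandwidth can be spent on duplicates or packet headers.

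### 1.1 Model and Problem

The network is a connected simple graph $G=(V,E)$ on $n\ge3$ nodes with $O(\log n)$-bit identifiers. A *word* has $B$ bits, where $\log_2 n\le B=O(\log n)$. In each synchronous round, each edge carries one word in each direction. A node initially knows only its incident edges, and it may send arbitrary functions of what it knows.

**Definition (Multi-message broadcast).** A source $s$ holds $k$ messages of one word each, and every node must output all of them. The number $k$ is polynomial in $n$, or else known to all nodes.

Let OPT be the least number of rounds of a deterministic protocol designed for the given $G$, $s$ and $k$. The words entering the side of a minimum cut that avoids $s$ must determine the messages, so $\mathrm{OPT}\ge k/\lambda$.

### 1.2 Preliminaries and Notation

We write $d(u)$ for degrees, $\delta$ for the minimum degree and $\lambda$ for the edge connectivity. For $X\subseteq V$, let $\mathrm{vol}(X)=\sum_{u\in X}d(u)$, and let $\partial(X)$ be the number of edges leaving $X$. We call $X$ *light* if $\mathrm{vol}(X)\le|E|$. Each edge gives two opposite *arcs*. With high probability (w.h.p.) means with probability $1-n^{-\Omega(1)}$.

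Let $P$ be the transition matrix of the lazy random walk. It is self-adjoint for $\langle f,g\rangle=\sum_u d(u)f(u)g(u)$, and its eigenvalues lie in $[0,1]$. If $\mu$ is the second largest, the *relaxation time* is $\tau=1/(1-\mu)\ge1$. As in [22], $\tau_{mix}$ is the time to mix to inverse polynomial accuracy, so $\tau_{mix}=\Theta(\tau\log n)$ [20, Section 12.2].

Put $\mathcal E(f)=\sum_{uu'\in E}(f(u)-f(u'))^2=2\langle f,(I-P)f\rangle$. Then $\tau$ is the least number such that
$$\min_{c\in\mathbb R}\langle f-c,f-c\rangle\le\tfrac\tau2\,\mathcal E(f)\quad\text{for all }f.$$
If $f$ vanishes outside a light set, the left side is at least $\langle f,f\rangle/2$ by Cauchy–Schwarz. For such $f$, and for light $X$, we get
$$\langle f,f\rangle\le\tau\,\mathcal E(f),\qquad \partial(X)\ge \mathrm{vol}(X)/\tau. \tag{1}$$
In particular, the diameter is $O(\tau\log n)$.

### 1.3 Our Contribution

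Our main result turns the multiplicative overhead of [22] into an additive one.

**Theorem 1.** *There is a randomized distributed algorithm, using network coding, that solves multi-message broadcast on every connected simple graph w.h.p. in*
$$\frac k\lambda+O(\tau\log^4n)\ \le\ \mathrm{OPT}+O(\tau_{mix}\log^3 n)$$
*rounds. If $\delta\ge180\tau$, then $\lambda=\delta$ and the additive term is $O(\tau\log^2n)$.*

The algorithm is therefore $(1+o(1))$-optimal once $k/\lambda$ dominates $\tau_{mix}\log^3n$. For example, take $G(n,p)$ with $p\ge C\log n/n$ and $C$ a large constant. W.h.p. it has $\delta=\Omega(\log n)$ and $\tau=O(1)$ [15]. We obtain $k/\delta+O(\log^2n)$ rounds, where [22] obtains $O(\frac k\delta\log n+\log^2n)$.

Next we bound the delay that comes from the graph alone.

**Theorem 2.** *For every connected simple graph, source and $k$, with coding allowed,*
$$\mathrm{OPT}\le\frac k\lambda+O\Big(\sqrt\tau\log n+\frac{\tau\lambda}{\delta^2}\Big).$$

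Both terms are needed, up to the logarithm.

**Theorem 3.** *Let $\delta\ge\lambda\ge 1$ be integers, and let $t\ge\delta^2/\lambda$ satisfy $\lambda\ge4\log_2(2t)$. There are a simple graph with minimum degree $\delta$, edge connectivity $\lambda$ and $\tau=O(t)$, and a source, such that for all $k\ge2\lambda t$,*
$$\mathrm{OPT}\ge\frac k\lambda+\frac12\max\Big\{\sqrt t,\ \frac{t\lambda}{\delta^2}\Big\}.$$

For $\lambda=\delta=\Theta(\log t)$, these graphs have $\mathrm{OPT}-k/\lambda=\Omega(\tau_{mix}/\log^2n)$. So, as a function of $\tau_{mix}$, the term added to $k/\lambda$ in Theorem 1 is optimal up to polylogarithmic factors.

## 2 Related Work

**Previous Work.** Ghaffari [9] began the study of broadcast algorithms that adapt to the topology. Chandra et al. [3] obtain $O((n/\delta+k/\lambda)\log n)$ rounds. Following [22], Emdin, Guerraoui and Paramonov [7] achieved $O(\mathrm{OPT}\log^3n)$ rounds on every graph. The bound of Theorem 1 is stronger than theirs when OPT is much larger than $\tau_{mix}$, and weaker when it is much smaller. These algorithms only forward messages, whereas ours codes.

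**Tree Packing.** Edmonds' theorem gives $\mathrm{OPT}\le k/\lambda+O(n)$. Censor-Hillel, Ghaffari and Kuhn [2] construct fractional tree packings distributedly, without a bound on depth. They also note that coefficient headers obstruct network coding with short messages. Small diameter does not guarantee shallow packings [4, 10]. Our lower bound adapts the thick path with sparse shortcuts of Ghaffari and Kuhn [10].

**Network Information Flow.** With known topology and coding, OPT is given exactly by cuts in the time-expanded graph [6]. These cuts are closely related to flows over time [8] and moving cuts [13]. Theorem 2 bounds this quantity spectrally, and its first term is the diameter bound of Alon and Milman [1]. Kolman and Scheideler [19] shorten flow paths in expanders at the price of a factor $1+\varepsilon$ in congestion, which full rate does not allow.

**Convolutional Network Codes.** We use the algebraic framework of Koetter and Médard [18], with the random coefficients and determinant expansion of Ho et al. [14]. Guo, Cai and Sun [12] characterize decoding with delay $L$ by the first $L+1$ terms of the impulse response. Lvov and Permuter [21] learn this response in unknown cyclic networks by sending basis vectors. What we add are the bounds on $L$ and two ways of organizing the network that make learning fast.

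**Random Walks and Sampling.** We borrow parallel random walks from [11], random edge partitions from [3, 16], and the use of local random permutations from the multi-COBRA of [22]. The observation that small nontrivial cuts of a simple graph have low conductance is from [17].

## 3 Algorithm Overview

The nodes fix one random linear code, learn its effect in a short training phase, and then stream without headers. At rate $r$ and decoding delay $L$, training costs about $rL$. Our task is to keep this product close to $\tau$.

### 3.1 Lanes and Layerings

**Definition 4.** A *lane system* is a multiset of arcs of $G$, called *channels*, partitioned into directed trails, called *lanes*. A *ride* is a nonempty contiguous part of a lane. The system is *$r$-connected* if at least $r$ channels enter every nonempty $X\subseteq V\setminus\{s\}$.

In our code, information travels along a whole ride within one step. The *plain system* has one channel per arc, each forming its own lane.

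Given $\pi:V\to\mathbb Z$, a ride *jumps over* $j$ if it starts in $\{\pi<j\}$ and ends in $\{\pi>j\}$. An edge jumps over $j$ if it joins these two sets.

**Definition 5.** An *$r$-layering of height $H$* is a map $\pi:V\to\mathbb Z$ that takes each of the values $0,\dots,H$, and for which no integer is jumped over by $r$ channel-disjoint rides. The *$r$-depth* of a lane system is the largest height of an $r$-layering.

We will show that the $r$-depth bounds the decoding delay at rate $r$.

### 3.2 Coding without Headers

A *symbol* consists of five words, read as an element of a field $\mathbb F$ of size $2^{5B}\ge n^5$. Fix a lane system and integers $r,L\ge1$.

For each channel $e'$ entering a node and each channel $e$ leaving it, the node draws a uniform $\alpha_{e'e}\in\mathbb F$. Set $\theta(e',e)=0$ if $e$ directly follows $e'$ on a lane, and $\theta(e',e)=1$ otherwise. The source draws a uniform column vector $a_e\in\mathbb F^r$ for each channel leaving it. All other channels have $a_e=0$.

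Define power series $g_e=\sum_{j\ge0}g_{e,j}z^j$, with coefficients in $\mathbb F^r$, by
$$g_e=z\,a_e+\sum_{e'}\alpha_{e'e}\,z^{\theta(e',e)}g_{e'}. \tag{2}$$
The solution is unique because the pairs with $\theta=0$ form no cycle.

A *stream* is a sequence of row vectors $x_0,x_1,\ldots\in\mathbb F^r$, with $x_i=0$ for $i<0$. In step $i$, channel $e$ carries the symbol
$$y_e(i)=\sum_{j=0}^Lx_{i-j}\,g_{e,j}. \tag{3}$$
We can cut the sum at $L$ because every node is a receiver, and so it can subtract the vectors it has already decoded.

Call a node $v\neq s$ *$L$-decodable* if the following holds for every row vector $X\in\mathbb F[[z]]^r$: if $Xg_e\equiv0\pmod{z^{L+1}}$ for all channels $e$ entering $v$, then $X(0)=0$.

### 3.3 Algorithm Description

The following estimate is proved in Appendix A.

**Lemma 6.** *In $O(\tau\log^2n)$ rounds, the nodes can agree on a number $\hat\tau$ that w.h.p. satisfies $\tau\le\hat\tau\le15\tau$.*

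Let $\beta=\lceil C\ln n\rceil$, where $C$, and $C'$ below, are sufficiently large constants.

1. **Gathering Information.** The nodes build a BFS tree and learn $n$, $k$, $\delta$ and $\hat\tau$.

2. **Small Degree ($\delta<12\hat\tau$).** The nodes search for the largest acceptable rate $\rho\in\{1,\dots,\delta\}$ by binary search. They test a candidate $\rho$ as follows.
   - Each arc is given $2\beta$ channels.
   - Each node $u$ makes $\beta d(u)$ independent trials. Each trial, with probability $1/\rho$, launches a lazy walk of $\rho$ steps. If more than $2\beta$ walks use some edge, the candidate is rejected.
   - Each walk is retraced from its end to its start, always along the edge by which it first entered the current node. This gives a simple path. If the path is nonempty, it and its reverse become lanes. Each unused channel is a lane of its own. The result is the *walk system*.
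   - The nodes train the code with $r=2\beta\rho$ and $L=\lceil C'(1+\hat\tau/\rho)\ln n\rceil$. They accept $\rho$ if every $v\ne s$ is $L$-decodable.

   The source then streams the messages with the code of the largest accepted candidate.

3. **Large Degree ($\delta\ge12\hat\tau$).** The nodes color the arcs with colors $1,\dots,\delta$.
   - The source *pins* the $\delta$ colors to $\delta$ distinct outgoing arcs.
   - Each node $u$ forms a list consisting of $1,\dots,\delta$ and $d(u)-\delta$ independent uniform colors. If $u$ has a pinned incoming arc, it deletes that color from the first $\delta$ entries. It assigns the list to its unpinned incoming arcs by a uniformly random bijection, and informs its neighbors.
   - The colors are split into groups with sizes in $[\beta,2\beta)$, or form a single group if $\delta<2\beta$. The arcs of a group, as one-channel lanes, form a *color system*.

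   All color systems train and stream in parallel. A group of $r$ colors uses rate $r$ and $L=\lceil C'\hat\tau\ln n\rceil$, and it carries at most $r\lceil k/(5\delta)\rceil$ symbols.

## 4 Proof

### 4.1 Proof Outline

We first show that the decoding delay is at most the cost of the last augmenting path in a minimum-cost flow. The residual distances of that flow form a layering, so the delay is at most the depth. We then schedule the code and derive Theorems 1 and 2, assuming three bounds on depth. Sections 4.4 and 4.5 prove these bounds.

### 4.2 From Layerings to Decoding

Fix an $r$-connected lane system with $N$ channels and $r$-depth at most $L$, and fix $v\ne s$. A *journey* is a sequence of channel-disjoint rides leading from $s$ to $v$, each starting where the previous one ends. For $0\le j\le r$, let $c_j$ be the least total number of rides in $j$ channel-disjoint journeys. It is finite by Menger's theorem.

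**Lemma 7.** $c_r-c_{r-1}\le L$.

*Proof.* Build a flow network on $V$ and additional nodes called *stops*. A lane $e_1,\dots,e_h$ has its own stops $o_0,\dots,o_h$, located at the nodes it visits. Channel $e_i$ becomes an arc $o_{i-1}\to o_i$ of capacity 1 and cost 0. A stop $o$ located at $u$ has an arc $u\to o$ of cost 1 and an arc $o\to u$ of cost 0, both of infinite capacity. Then $c_j$ is the minimum cost of an $s$–$v$ flow of value $j$.

Take a minimum-cost flow of value $r-1$ that is a sum of $r-1$ paths. Its residual network has no negative cycle. Let $\pi$ be the residual distance from $s$.

All distances are finite. Indeed, a cut separating $s$ from some $u\in V$ has capacity at least $r$ and net flow at most $r-1$, and each stop is reachable from its location. Augmenting along a shortest path preserves optimality, so $\pi(v)=c_r-c_{r-1}=:H$.

Along a shortest residual path from $s$ to $v$, the value of $\pi$ increases only on arcs $u\to o$ with $u\in V$, and then by one. Hence $\pi$ takes each of the values $0,\dots,H$ on $V$.

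Fix $j\in\mathbb Z$. The reverse of an arc carrying flow is residual and has nonpositive cost. So $\pi$ is nondecreasing along each of the $r-1$ paths. It is nonincreasing along a channel without flow. Therefore at most $r-1$ channels lead from a stop with $\pi\le j$ to a stop with $\pi>j$.

Now consider a ride from $u$ to $u'$ with $\pi(u)<j<\pi(u')$. Its first stop has value at most $\pi(u)+1\le j$, and its last stop has value at least $\pi(u')>j$. So it contains one of those channels. Thus $\pi|_V$ is an $r$-layering, and $H\le L$. ∎

**Lemma 8.** *Node $v$ is $L$-decodable with probability at least $1-N/|\mathbb F|$.*

*Proof.* Let $A$ and $\Gamma$ be the $r\times N$ matrices with columns $a_e$ and $g_e$. Let $W_{e'e}=\alpha_{e'e}z^{\theta(e',e)}$ when $e'$ enters the tail of $e$, and $W_{e'e}=0$ otherwise. By (2), $\Gamma=zA(I-W)^{-1}$. Since $W(0)$ is nilpotent, $\det(I-W)$ is a unit of $\mathbb F[[z]]$.

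Take a set $R$ of $j$ rows and a set $J$ of $j$ channels entering $v$. Let $I_J$ consist of the columns of the identity indexed by $J$. The Schur complement formula gives
$$\det(I-W)\det\Gamma_{R,J}=\pm\det\begin{pmatrix}I-W&I_J\\ zA_R&0\end{pmatrix}. \tag{4}$$

Treat the random coefficients as variables and expand the right side. A nonzero term matches rows to columns. Starting at a row of $R$, move to its column, which is a channel, then to the column matched with that channel's row, and so on. This yields $j$ channel-disjoint trails from $s$ whose last channels form $J$. Every other channel is matched to itself or lies on a closed trail.

Cutting one of the $j$ trails wherever $\theta=1$ turns it into a journey, and the trail contributes one factor $z$ per ride. So every term is divisible by $z^{c_j}$, and hence so is $\det\Gamma_{R,J}$. Moreover, the variables in a term determine all its trails. Distinct terms therefore have distinct monomials, each of degree at most $N$.

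Now let $j=r$, and let $J$ consist of the last channels of $r$ optimal journeys. These journeys give a term whose exponent of $z$ is at most $c_r$, hence exactly $c_r$. So the coefficient of $z^{c_r}$ in (4) is a nonzero polynomial of degree at most $N$. By the Schwartz–Zippel lemma, its value is nonzero with probability at least $1-N/|\mathbb F|$.

In that event, the determinant of $M=\Gamma_{R,J}$ is $z^{c_r}$ times a unit, while all cofactors of $M$ are divisible by $z^{c_{r-1}}$. By Lemma 7, $z^LM^{-1}$ has entries in $\mathbb F[[z]]$. Multiplying $XM\equiv0\pmod{z^{L+1}}$ by this matrix gives $z^LX\equiv0\pmod{z^{L+1}}$, that is, $X(0)=0$. ∎

### 4.3 Training and Broadcast

A *slot* is the time in which every channel carries one symbol. It lasts 5 rounds in the plain and color systems, and $10\beta$ rounds in the walk system.

**Lemma 9.** *Consider a lane system whose lanes have at most $r$ channels, and suppose every node knows the lane and position of each incident channel. In $O(rL)$ slots, every node can learn whether it is $L$-decodable. If all $v\ne s$ are, then any number $S$ of symbols can be broadcast in $S/r+O(rL)$ further slots.*

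*Proof.* Comparing coefficients in (2) gives
$$y_e(i)=x_{i-1}a_e+\sum_{\theta(e',e)=0}\alpha_{e'e}\,y_{e'}(i)+\sum_{\theta(e',e)=1}\alpha_{e'e}\big(y_{e'}(i-1)-x_{i-1-L}\,g_{e',L}\big). \tag{5}$$

*Schedule.* Run $r$ streams $\sigma=0,\dots,r-1$ with the same code. The channel at position $h\in\{0,\dots,r-1\}$ of its lane carries step $i$ of stream $\sigma$ in slot $ir+\sigma+h$. No channel carries two symbols in one slot. Its predecessor on the lane carries the same step of the same stream one slot earlier. All channels finish step $i-1$ of stream $\sigma$ before slot $ir+\sigma$. So the received symbols in (5) arrive in time.

*Training.* In stream $\sigma$, let $x_0$ be the $\sigma$-th unit vector and let all later vectors be zero. Run steps $0,\dots,L$. In these steps $x_{i-1-L}=0$, so (5) requires no knowledge of the $g_{e'}$. By (3), $y_e(i)$ is coordinate $\sigma$ of $g_{e,i}$. Each node thus learns $g_{e,0},\dots,g_{e,L}$ for its incoming channels. These vectors determine whether it is $L$-decodable.

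*Streaming.* Start fresh streams. We claim that after step $i$ of a stream, every node knows all its vectors up to $x_{i-L}$. This is also what the node needs to evaluate (5) in step $i+1$.

The claim is trivial for $i<L$. For $i\ge L$, put $X=\sum_{j\ge0}x_{i-L+j}z^j$. For $0\le t\le L$, the coefficient of $z^t$ in $Xg_e$ is
$$y_e(i-L+t)-\sum_{j=t+1}^Lx_{i-L+t-j}\,g_{e,j}.$$
The head of $e$ knows this value by induction. By linearity and $L$-decodability, these values determine $X(0)=x_{i-L}$.

One step of all streams takes in $r^2$ symbols. Hence $\lceil S/r^2\rceil+L$ steps suffice, and they occupy at most $S/r+(L+2)r$ slots. ∎

We now state the three depth bounds. Their proofs follow those of the theorems.

**Lemma 10.** *The plain system is $\lambda$-connected and has $\lambda$-depth $O(\sqrt\tau\log n+\tau\lambda/\delta^2)$.*

**Lemma 11.** *Let $\rho\le\lambda$ and $r=2\beta\rho$. W.h.p., no edge is used by more than $2\beta$ walks, and the walk system is $r$-connected with $r$-depth $O((1+\tau/\rho)\log n)$.*

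**Lemma 12.** *Let $\delta\ge12\tau$. Then $\lambda=\delta$. W.h.p., every color system is $r$-connected and has $r$-depth $O(\tau\log n)$, where $r$ is its number of colors.*

*Proof of Theorem 1.* Step 1 takes $O(\tau\log^2n)$ rounds. Assume that $\tau\le\hat\tau\le15\tau$.

Suppose the algorithm runs Step 2, so that $\delta=O(\tau)$. The walks of a test are simulated and retraced, and a further pass assigns channels and positions. Each pass has at most $\rho$ moves, with at most $2\beta$ tokens per edge in a move, unless the candidate is rejected. So the passes take $O(\beta\rho)$ rounds. Training takes
$$O(\beta rL)=O((\rho+\tau)\log^3n)=O(\tau\log^3n)$$
rounds. The verdict is collected over the BFS tree.

A candidate $\rho\le\lambda$ is accepted w.h.p., by Lemmas 8 and 11. For any accepted candidate and any $k$, Lemma 9 broadcasts $k$ words in
$$10\beta\Big(\frac{\lceil k/5\rceil}{2\beta\rho}+O(rL)\Big)=\frac k\rho+O(\tau\log^3n)$$
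rounds. If $\rho>\lambda$, this contradicts $\mathrm{OPT}\ge k/\lambda$ for large $k$, so such a candidate is never accepted. Hence $O(\log n)$ tests find $\rho=\lambda$ w.h.p., and the total is $k/\lambda+O(\tau\log^4n)$.

Suppose the algorithm runs Step 3, as it does whenever $\delta\ge180\tau$. The color systems use disjoint arcs and have $r<2\beta$. By Lemmas 8, 9 and 12, w.h.p. they all finish in $5\lceil k/(5\delta)\rceil+O(\beta L)=k/\lambda+O(\tau\log^2n)$ rounds. ∎

*Proof of Theorem 2.* Use the plain system with $r=\lambda$ and with $L$ given by Lemma 10. By Lemma 8 and a union bound, some choice of coefficients makes every $v\ne s$ $L$-decodable. A protocol designed for $G$ can fix this choice and skip the training. No pair has $\theta=0$, so a single stream can advance one step per slot. It finishes in $5(\lceil k/(5\lambda)\rceil+L)$ rounds. ∎

### 4.4 Layerings Are Short

Let $\pi:V\to\mathbb Z$ take each of the values $0,\dots,H$. Call a level $j\in\{0,\dots,H\}$ *$U$-peripheral* if $\{\pi\ge j\}$ or $\{\pi\le j\}$ has volume at most $U$. We count peripheral levels using the minimum degree, and the other levels using expansion.

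Write $V_j=\mathrm{vol}\{\pi\ge j\}$. Let $j^*$ be the least integer for which $\{\pi>j^*\}$ is light. Then $\{\pi<j^*\}$ is light too.

**Lemma 13.** *At most $2U/\delta$ levels are $U$-peripheral. If every integer is jumped over by fewer than $\delta$ edges of $G$, then at most $10+24U/\delta^2$ are.*

*Proof.* Each level has volume at least $\delta$, which gives the first bound.

For the second, consider a window of six levels $j,\dots,j+5$ within $[0,H]$. Choose one node on each of its four inner levels. An edge from a chosen node to the outside of the window jumps over $j$ or $j+5$, so there are fewer than $2\delta$ such edges. Some chosen node has fewer than $\delta/2$ of them. Since $G$ is simple, this node has more than $\delta/2$ distinct neighbors in the window.

Every window therefore has volume more than $\delta^2/2$. Consecutive levels of total volume at most $U$ thus number at most $5+12U/\delta^2$. Apply this at both ends. ∎

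*Proof of Lemma 10.* Connectivity is immediate. Let $\pi$ be a $\lambda$-layering, so fewer than $\lambda$ edges jump over each integer. Put $b=\lceil\sqrt{2\tau}\rceil$. For $j>j^*$, consider
$$f=\min\{1,\max\{0,(\pi-j)/b\}\},$$
which vanishes outside a light set.

Edges between consecutive levels contribute at most $V_j/b^2$ to $\mathcal E(f)$. A longer edge that spans an interval $[i,i+1]$ jumps over $i$ or $i+1$. So fewer than $2\lambda$ longer edges span each of the $b$ unit intervals in $[j,j+b]$. The differences of $f$ along longer edges thus sum to at most $2\lambda$, and so do their squares. By (1),
$$V_{j+b}\le\tau\,(V_j/b^2+2\lambda)\le V_j/2+2\tau\lambda .$$

After $O(\log n)$ iterations the volume is at most $5\tau\lambda$. The same argument applies to $-\pi$. So all but $O(\sqrt\tau\log n)$ levels are $5\tau\lambda$-peripheral, and Lemma 13 counts the peripheral ones. ∎

For the random systems we use a combinatorial form of expansion. Let $\kappa>0$ and $0<\eta\le1$. A family of channel-disjoint rides is *$(\kappa,\eta)$-expanding* if:

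- at each node $u$, at most $\kappa d(u)$ rides start and at most $\kappa d(u)$ end;
- for each light $X$, at least $\eta\kappa\,\mathrm{vol}(X)$ rides start outside $X$ and end in $X$, and at least that many start in $X$ and end outside.

**Lemma 14.** *If a lane system contains a $(\kappa,\eta)$-expanding family, then in every $r$-layering all but $O(\eta^{-1}\log n)$ levels are $U$-peripheral, where $U=2r/(\eta\kappa)$.*

*Proof.* Let $j>j^*$ and $V_j>U$. At least $\eta\kappa V_j$ rides of the family lead from $\{\pi<j\}$ to $\{\pi\ge j\}$. Fewer than $r\le\eta\kappa V_j/2$ of them jump over $j-1$. The rest start on level $j-1$, so they number at most $\kappa(V_{j-1}-V_j)$. Hence $V_{j-1}\ge(1+\eta/2)V_j$.

Positive volumes lie between $1$ and $n^2$, so there are $O(\eta^{-1}\log n)$ such $j$. For $j<j^*$, use the rides leaving $\{\pi\le j\}$ in the same way. ∎

### 4.5 Expansion of the Random Systems

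We use Karger's bound [16]: in a weighted graph with minimum cut $w_{\min}>0$, at most $n^{2a}$ cuts have weight at most $aw_{\min}$, for each integer $a\ge1$. Let $w(X)$ be the cut function and suppose $w_{\min}\ge10\ln n$. Grouping the cuts by $\lfloor w(X)/w_{\min}\rfloor$ gives
$$\sum_{\emptyset\ne X\subsetneq V}e^{-w(X)}\le\sum_{a\ge1}2n^{2(a+1)-10a}=O(n^{-6}). \tag{6}$$

*Proof of Lemma 11.* By stationarity, the expected number of walks at $u$ is $\beta d(u)/\rho$ at every time. An edge is therefore traversed $\beta$ times in expectation. The number of walks using it is a sum of independent indicators with mean at most $\beta$. By Chernoff bounds, it is at most $2\beta$ for all edges w.h.p. Every nonempty proper set is entered by at least $2\beta\lambda\ge r$ channels, so the system is $r$-connected.

We show that the lanes obtained from walks form an expanding family. The numbers of walks starting and ending at $u$ both have mean $\beta d(u)/\rho\ge\beta$. W.h.p. neither exceeds twice its mean, so we may take $\kappa=4\beta/\rho$.

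Each walk with exactly one endpoint in $X$ gives one lane into $X$ and one out of $X$. The number of such walks is a sum of independent indicators with mean
$$w(X)=\frac{2\beta}\rho\,\langle 1_X,(I-P^\rho)1_X\rangle .$$
This is the cut function of the graph with weights $\frac{2\beta}\rho d(u)P^\rho(u,u')$. Since $I-P^\rho\succeq I-P$, we have $w(X)\ge\beta\,\partial(X)/\rho\ge\beta$.

The count falls below $w(X)/2$ with probability at most $e^{-w(X)/8}$. By (6) applied to $w/8$, w.h.p. this happens for no $X$. For light $X$,
$$w(X)\ge\frac{2\beta}\rho\,(1-\mu^\rho)\,\frac{\mathrm{vol}(X)}2\ge\frac{\beta\,\mathrm{vol}(X)}{\rho+\tau},$$
because $\mu^\rho\le e^{-\rho/\tau}\le\tau/(\rho+\tau)$.

The family is thus expanding with $\eta=\rho/(8(\rho+\tau))$. By Lemma 14, all but $O((1+\tau/\rho)\log n)$ levels of an $r$-layering are $U$-peripheral, where $U=8\rho(\rho+\tau)$.

An edge jumping over an integer supplies $2\beta$ disjoint one-channel rides that do so. Hence fewer than $\rho\le\delta$ edges jump over each integer. By Lemma 13, the number of peripheral levels is $O(1+U/\delta^2)=O(1+\tau/\rho)$. ∎

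*Proof of Lemma 12.* **Cuts of $G$.** Let $Y$ be a light side of a cut. If $|Y|\le\delta/2$, simplicity gives $\partial(Y)\ge|Y|(\delta-|Y|+1)$, which increases with $|Y|$ in this range. Otherwise (1) gives $\partial(Y)\ge\delta^2/(2\tau)\ge6\delta$. So $\lambda=\delta$, and
$$\partial(X)\ge\begin{cases}2\delta-2&\text{if both sides have at least 2 nodes,}\\ 3\delta-6&\text{if both sides have at least 3 nodes.}\end{cases} \tag{7}$$
If there is one group, the color system is the plain system and Lemma 10 applies. Otherwise, fix a group of $r\ge\beta$ colors and put $p=r/\delta$.

**Concentration.** An unpinned arc entering $u$ lies in the group with probability $p$, $\frac{pd(u)}{d(u)-1}$ or $\frac{pd(u)-1}{d(u)-1}$, depending on the pinned arc at $u$. All three values lie in $[0.9p,1.1p]$, since $\delta\ge12$ and $r\ge10$.

Fix $j$ unpinned arcs entering $u$, and count those in the group. The moment generating function of this count is an average, over $j$-subsets of the list, of the product of the entries' moment generating functions. By Maclaurin's inequality, it is at most the $j$-th power of the mean of these functions. That power is the moment generating function for $j$ independent arcs with the same marginals.

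Different nodes act independently, so Chernoff bounds hold for any set $J$ of unpinned arcs. In particular, fewer than $\frac23p|J|$ of them lie in the group with probability at most $e^{-p|J|/40}$. Also, w.h.p. every $u$ has at most $2pd(u)+r\le3pd(u)$ incoming channels, and at most as many outgoing ones.

Let $\partial'(X)$ count the unpinned arcs entering a nonempty proper set $X$. If $X\ne V\setminus\{s\}$, then $\partial'(X)\ge\partial(X)/3$. This is clear if $s\in X$ or $|X|=1$, and otherwise it follows from (7), since only $\delta$ arcs are pinned. Apply (6) with $w=p\,\partial/120$, whose minimum is $r/120$. W.h.p.,
$$\text{every $X$ with }\partial'(X)\ge\partial(X)/3\text{ is entered by at least }\tfrac23p\,\partial'(X)\text{ unpinned channels.} \tag{8}$$

**Connectivity.** Let $X\subseteq V\setminus\{s\}$ be nonempty.

- If $|X|=1$, every color enters $X$.
- If $X=V\setminus\{s\}$, the $r$ pinned channels enter $X$.
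- If $X=V\setminus\{s,u\}$, at least $r-1$ pinned channels enter $X$, and (8) supplies another.
- In all other cases, (7) gives $\partial'(X)\ge2\delta-4$ if $|X|=2$, and $\partial'(X)\ge2\delta-6$ if $|X|\ge3$. Both are at least $\frac32\delta$, so (8) supplies $r$ channels.

**Depth.** Every nonempty proper $X$ is entered by at least $\frac29p\,\partial(X)$ channels. This follows from (8), unless $X=V\setminus\{s\}$ and $\delta>\frac23\partial(X)$. In that case the $p\delta$ pinned channels suffice.

Apply this to $X$ and to its complement, and use (1). The channels form an expanding family with $\kappa=3p$ and $\eta=2/(27\tau)$. Lemma 14 applies with $U=9\tau\delta$, and by Lemma 13 at most $18\tau$ levels are peripheral. So the depth is $O(\tau\log n)$. A union bound over the at most $n$ groups finishes the proof. ∎

## 5 The Delay Is Necessary

We now build a network whose shortcuts make random walks mix quickly but carry at most half of the required rate.

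*Proof of Theorem 3.* **Construction.** Let $\ell=2^h$ be the least power of two that is at least $\max\{\sqrt t,t\lambda/\delta^2\}$. The assumptions give $2\le\ell\le2t$ and $\lambda\ge4h$.

Take cliques $Q_{-1},Q_0,\dots,Q_\ell$ with $\delta+1$ nodes each, and put $s$ in $Q_{-1}$. Join $Q_{-1}$ to $Q_0$ by a matching of $\lambda$ edges. Join $Q_j$ completely to $Q_{j+1}$ for $0\le j<\ell$.

For $0\le i\le h$, put $\omega_i=2^{(i-h)/2}$ and $b_i=\lceil\lambda\omega_i/16\rceil$. Then $\sum_i\omega_i<4$ and $\sum_{i=1}^hb_i\le\lambda/4+h\le\lambda/2$. For every $i\ge1$ and every multiple $a$ of $2^i$ in $[0,\ell)$, add a matching of $b_i$ edges between $Q_a$ and $Q_{a+2^i}$. For $i=0$, designate such matchings among the existing edges.

The graph is simple, its minimum degree is $\delta$, and its maximum degree is at most $5\delta$. A cut either splits a clique or separates two consecutive cliques. So the edge connectivity is $\lambda$, attained by $Q_{-1}$.

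**Relaxation time.** Given $f$, let $\bar f_j$ be its mean on $Q_j$, and let $\mathcal E_j$ be the part of $\mathcal E(f)$ inside $Q_j$. Then $\sum_{u\in Q_j}(f(u)-\bar f_j)^2=\mathcal E_j/(\delta+1)$.

For a matching $M$ between $Q_j$ and $Q_{j'}$, put $\Delta_M=\bar f_j-\bar f_{j'}$, and let $\mathcal E_M$ be its part of $\mathcal E(f)$. Splitting $\Delta_M$ into three differences along each edge of $M$ gives
$$|M|\Delta_M^2\le3\Big(\mathcal E_M+\frac{\mathcal E_j+\mathcal E_{j'}}{\delta+1}\Big).$$
A clique meets at most $2h+3\le\delta+1$ matchings, so $\sum_M|M|\Delta_M^2\le3\mathcal E(f)$. In particular, $(\bar f_{-1}-\bar f_0)^2\le3\mathcal E(f)/\lambda$.

We bound $Z=\sum_{j=1}^\ell(\bar f_j-\bar f_0)^2$ in two ways. The binary expansion of $j$ splits $[0,j]$ into dyadic intervals of distinct lengths. An interval of length $2^i$ is used for at most $2^i$ values of $j$. By Cauchy–Schwarz with weights $\omega_i$, and since $2^i/\omega_i=\ell\omega_i\le16\ell b_i/\lambda$,
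$$Z\le4\sum_{i=0}^h\frac{2^i}{\omega_i}\sum_{M\text{ of scale }i}\Delta_M^2\le\frac{192\,\ell}\lambda\,\mathcal E(f).$$
The complete joins give $\sum_{j=0}^{\ell-1}(\bar f_{j+1}-\bar f_j)^2\le\mathcal E(f)/\delta^2$, so also $Z\le\ell^2\mathcal E(f)/\delta^2$. Altogether,
$$\langle f-\bar f_0,f-\bar f_0\rangle\le O\Big(1+\frac{\delta^2}\lambda+\min\Big\{\frac{\ell\delta^2}\lambda,\ \ell^2\Big\}\Big)\mathcal E(f)=O(t)\,\mathcal E(f).$$
Hence $\tau=O(t)$.

**Broadcast time.** We use a temporal cut, as in [6, 13]. Suppose a protocol takes $T$ rounds, so $T\ge k/\lambda\ge\ell$. Set $\psi=0$ on $Q_{-1}$, and $\psi=T-\ell+j+1$ on $Q_j$ for $j\ge0$. Call the word sent from $u$ to $u'$ in round $i$ *critical* if $\psi(u)<i<\psi(u')$.

The critical words determine the state of each node $u'$ after every round $i<\psi(u')$. For $i=0$ this holds because $u'\ne s$. For $i>0$, a word that $u'$ receives from $u$ is either critical or has $i-1<\psi(u)$, and in the second case it is determined by induction.

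Nodes of $Q_\ell$ have $\psi=T+1$, so the critical words determine all $k$ messages. Counting these words gives
$$k\le\lambda(T-\ell)+\sum_{i=1}^h\frac\ell{2^i}\,b_i\,(2^i-1)\le\lambda T-\frac{\lambda\ell}2 .$$
Thus $T\ge k/\lambda+\ell/2$. ∎

For large $t$ and $\lambda=\delta=\lceil4\log_2(2t)\rceil$, we have $\ell=\Theta(t/\log t)$, $n=\Theta(t)$ and $\tau_{mix}=O(t\log t)$. This gives the bound stated after Theorem 3.

## 6 Conclusion

With coding, every connected simple network broadcasts at the exact rate of its minimum cut after a start-up cost of almost its mixing time, even when the topology is unknown.

Two questions remain. We do not know whether the same guarantee is possible by forwarding alone. We also do not know whether an algorithm without knowledge of the topology can attain the smaller additive term of Theorem 2 while keeping the coefficient of $k/\lambda$ equal to one.

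## A Estimating the Relaxation Time

*Proof of Lemma 6.* We use the power method. Each node draws $f(u)$ uniformly from $\{1,\dots,n^5\}$, and the nodes compute $P^tf$ for $t=1,2,\dots$. Since $\tau=n^{O(1)}$, numbers of $O(\log n)$ bits keep the accumulated rounding error below $1/2$ throughout.

Write $\mathrm{osc}(g)=\max g-\min g$. At each power of two $t$, the nodes evaluate the oscillation of the computed vector over the BFS tree. They stop when it is at most 2, and output $\hat\tau=1+t/\ln n$.

We have $\mathrm{osc}(P^tf)\le2\mu^t\langle f,f\rangle^{1/2}\le2\mu^tn^6$, which is at most 1 once $t\ge7\tau\ln n$. So the procedure stops with $t\le14\tau\ln n$, and $\hat\tau\le15\tau$. It makes $O(\log n)$ aggregations of $O(\tau\log n)$ rounds each.

For the lower bound, let $\varphi$ be an eigenvector for $\mu$, scaled so that $\sum_ud(u)|\varphi(u)|=1$. Some node has $d(u)|\varphi(u)|\ge1/n$. Conditioning on the values of all other nodes shows that $|\langle f,\varphi\rangle|\ge n^2$ with probability $1-O(n^{-2})$. Since $\varphi$ is orthogonal to the constants, at the stopping time
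$$\mu^tn^2\le|\langle P^tf,\varphi\rangle|\le\mathrm{osc}(P^tf)\le3\le n .$$
Thus $t\ge\ln n/\ln(1/\mu)\ge(\tau-1)\ln n$, and $\hat\tau\ge\tau$. ∎
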